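# Rounding Bias of Smoothed Histograms and Gamma Kernel Density Estimators: A Continued Fraction Formula

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the gamma kernel density estimator and the Poisson smoothed histogram on $[0,+\infty)$ when the data are rounded to a unit $\delta$ no larger than the bandwidth $b$ or the bin width $1/k$. For a density $f$ of bounded variation, rounding moves the mean of the gamma kernel estimator by $O(\delta)$ in $L_1$. For the smoothed histogram, under a logarithmically weighted variation condition, the displacement is an explicit sum over the continued fraction convergents of $\beta=1/(k\delta)$, up to a remainder which is uniform in $\beta$. When $f$ is also bounded, the displacement has exact order $\delta\sqrt k$ for the worst $\beta$. If in addition $f(0)>0$, it is asymptotic to an explicit multiple of $\delta\log k\log\log k$ for most $\beta$, and for fixed $\beta$ it is $O(\delta)$ if and only if $\beta$ is rational. At a regular pole $x^{\alpha-1}$, $0<\alpha<1$, we determine the ratios $\beta$ for which it is $O(k^{-\alpha})$. These are all ratios when $\alpha\le1/2$, and all but a set of Hausdorff dimension $2-1/\alpha$ otherwise.

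*Key words and phrases:* Smoothed histogram, gamma kernel, rounded data, $L_1$ risk, continued fraction, unbounded density, income distribution. *JEL Classification:* C13, C14. *MSC:* 62G07, 62G20, 11K50.

## 1 Introduction

Two simple estimators of a density on $[0,+\infty)$ avoid the boundary bias of the standard kernel method. They are the smoothed histogram of Gawronski and Stadtmüller (1980, 1981) and the gamma kernel estimator of Chen (2000). Bouezmarni and Scaillet (2003, 2005) studied their consistency in $L_1$ and at a pole, and applied both to Brazilian incomes. In their simulations the smoothed histogram had the smaller mean $L_1$ error of the two for all ten test densities. Minimax properties of the gamma kernel estimator have since been obtained by Ouimet (2026). All this theory assumes exact observations.

Incomes, however, are recorded in multiples of some unit, which becomes an arbitrary real number once the data are deflated. The effect of a grid on the standard kernel estimator is described by Hall (1982), Scott and Sheather (1985) and Hall and Wand (1996). Groß and Rendtel (2016) treat heaped survey data, and Janson (2006, 2025) treats moments of rounded variables. A smoothed histogram of rounded data involves *two* grids, the recording grid and the bins. It is a familiar fact that a raw histogram then shows a comb pattern, because some bins contain more grid points than others. Does Poisson smoothing, which pools about $\sqrt k$ bins, remove this pattern?

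In this paper we show that the answer depends on the arithmetic of the ratio $\beta$ of the bin width to the recording unit. Each convergent of $\beta$ leaves a ripple in the estimate, and the $L_1$ norms of the ripples add up, apart from a uniform remainder. The gamma kernel estimator uses no bins and has no such resonances. For example, take a bounded, piecewise monotone density for which both estimators attain the $L_1$ rate $n^{-2/5}$, with $b$ and $1/k$ of that order. A recording unit $\delta\le b$ preserves the rate of the gamma kernel estimator. To preserve the rate of the smoothed histogram for every $k$ in a range $[k_n,2k_n]$, one needs $\delta=O(n^{-3/5})$. To our knowledge, neither the question nor these effects have been studied before.

The proofs use ideas from the theory of the sums $\sum_j(\{j\beta\}-1/2)$. Their decomposition along convergents goes back to Ostrowski (1922) and Hardy and Littlewood (1922), and the associated power series to Hecke (1922). Our $\log k\log\log k$ law has the same origin as the law of Kesten (1964) for the discrepancy of $\{j\beta\}$. What we need is a different quantity, the total variation of the Poisson mean of the fractional parts, with its exact constant and uniformly in $\beta$. It is computed in Lemma A.3.

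Section 2 sets up the estimators and the notation. The general formula is stated in Section 3. Its consequences are drawn in Section 4 for bounded densities and in Section 5 for densities with a pole. Section 6 concludes, and all proofs are in the appendix.

## 2 Gamma kernel estimators and smoothed histograms of rounded data

Let $X_1,\dots,X_n$ be independent with density $f$ on $[0,+\infty)$. Put
$$K(u,t)=\frac{t^ue^{-t}}{\Gamma(u+1)},\qquad p_j(\lambda)=K(j,\lambda).$$
The gamma kernel estimator and the smoothed histogram are
$$\hat f_b(x)=\frac1{nb}\sum_{i=1}^nK\Big(\frac xb,\frac{X_i}b\Big),\qquad \hat f_k(x)=k\sum_{j\ge0}\omega_{j,k}\,p_j(kx).$$
Here $\omega_{j,k}$ is the proportion of the sample in $(j/k,(j+1)/k]$, and the first bin includes $0$.

Suppose that only the rounded values $Y_i=\delta\lfloor X_i/\delta+1/2\rfloor$ are recorded, and let $\tilde f_b$ and $\tilde f_k$ be the estimators computed from them. **Throughout we assume $\delta\le b$ for the first estimator and $\delta\le1/k$ for the second.** The *rounding biases* are
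$$\Delta_b=\|\mathbb E\tilde f_b-\mathbb E\hat f_b\|_1,\qquad \Delta_k=\|\mathbb E\tilde f_k-\mathbb E\hat f_k\|_1 .$$
The number of recording units per bin is
$$\beta=\frac1{k\delta}\ge1 .$$

**Example 1.** If $\beta$ is an integer, every bin after the first contains exactly $\beta$ multiples of $\delta$, and there is no comb.

**Example 2.** Take $k=33$, the value selected in Bouezmarni and Scaillet (2003), and suppose that the data carry two decimals. Then $\beta=3+1/33$, so one bin in 33 contains four grid points and the others contain three. The heavy bins are at distance $1$ from each other, while the smoothing near $x$ has width about $\sqrt{x/33}$. For moderate $x$ the comb survives as a ripple.

Write $\beta=[a_0;a_1,a_2,\dots]$, with convergents $m_i/q_i$ and $q_0=1$, and put $\eta_i=|q_i\beta-m_i|$. For rational $\beta$ we use the shorter of its two expansions. Its last index has $\eta_i=0$ and $q_{i+1}=\infty$, and it contributes zero to the series below.

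Let $\langle y\rangle$ be the distance from $y$ to the nearest integer. We use the following standard facts (Khinchin (1964)):
$$a_{i+1}q_i\le q_{i+1}\le(a_{i+1}+1)q_i,\qquad \frac1{q_i+q_{i+1}}\le\eta_i\le\frac1{q_{i+1}},\qquad \langle l\beta\rangle\ge\eta_i\quad(1\le l<q_{i+1}). \tag{1}$$
Also $q_{i+2}\ge2q_i$ and $\eta_i\ge2\eta_{i+2}$.

The shape of a ripple is a wrapped normal density. With $\varphi_s$ the $N(0,s)$ density, define
$$\Theta(s,y)=\sum_{\nu\in\mathbb Z}\varphi_s(y-\nu)=1+2\sum_{\nu\ge1}e^{-2\pi^2\nu^2s}\cos2\pi\nu y,$$
$$\rho(s)=\int_0^1|\Theta(s,y)-1|\,dy,\qquad \kappa=\int_0^\infty\rho(s)\,ds .$$
The two series give
$$0<\rho(s)\le\min(2,Ce^{-s}),\qquad|\Theta(s,y)-1|\le Cs^{-1/2},\qquad\int_0^1|\partial_s\Theta(s,y)|\,dy\le\frac1s. \tag{2}$$
In Sections 2 and 3, $C$ denotes an absolute constant.

## 3 The rounding bias in $L_1$

We take $f$ right-continuous, and write $|df|$ for its variation measure and $\mathrm{TV}(f)$ for its total variation on $(0,+\infty)$. Two conditions will be used.

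**Condition 1 (Pole allowed)**
$$V_k(f)=\int_{x>1/(2k)}\log(2+kx)\,|df|(x)<\infty .$$

**Condition 2 (Bounded density)**
$$\int_{x>0}\log(2+x)\,|df|(x)<\infty .$$

Condition 1 places no restriction on $f$ near $0$. Condition 2 holds for every bounded density with finitely many monotone pieces. It implies $V_k(f)=O(\log k)$.

The first proposition shows that rounding affects the risk essentially through the rounding bias. For either estimator write $\mathcal R=\mathbb E\|\hat f-f\|_1$ and $\tilde{\mathcal R}=\mathbb E\|\tilde f-f\|_1$, and let $\Delta$ be its rounding bias.

**Proposition 3.1** *For every density $f$ and for both estimators,*
$$|\tilde{\mathcal R}-\mathcal R|\le\Delta+Cn^{-1/2},\qquad|\tilde{\mathcal R}-\Delta|\le\mathcal R+Cn^{-1/2}.$$

For the gamma kernel estimator the rounding bias is simple.

**Theorem 3.1 (Rounding Bias of $\tilde f_b$)**
*If $f$ has bounded variation, then $\Delta_b\le C\,\delta\,\mathrm{TV}(f)$.*

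Our main result concerns the smoothed histogram. Put
$$M_k=k\sum_{i\ge0}\Big|\beta-\frac{m_i}{q_i}\Big|\int_{1/k}^\infty f(x)\,\rho(k\eta_i^2x)\,dx .$$

**Theorem 3.2 (Rounding Bias of $\tilde f_k$)**
*Under Condition 1, for all $k\ge1$ and all $\delta\le1/k$,*
$$|\Delta_k-\delta M_k|\le C\,\delta\,V_k(f).$$

**Remark 1** The $i$-th term of $M_k$ comes from a ripple of period $1/(k\eta_i)$. Smoothing removes this ripple where $x$ is large compared with $1/(k\eta_i^2)$. A convergent with $q_{i+1}$ well below $\sqrt k$ therefore acts only near the origin, where it contributes about $\kappa a_{i+1}f(0)$ to $M_k$. This is why the boundary brings all these partial quotients into play.

## 4 Worst, typical and fixed ratios for bounded densities

From here on constants may depend on $f$. Define
$$\Lambda(t)=t\int_0^\infty f(x)\rho(t^2x)\,dx\quad(t>0),\qquad\Lambda(0)=0 .$$
For bounded $f$ this function is continuous, and positive for $t>0$. It satisfies $\Lambda(t)\le\min(2t,\kappa\sup f/t)$, so it has a maximum $\Lambda^*$.

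**Theorem 4.1 (Worst Ratios)**
*Assume Condition 2 and let $k\to\infty$.*

*(i) We have*
$$\sup_{0<\delta\le1/k}\frac{\Delta_k}{\delta\sqrt k}=\Lambda^*+O(k^{-1/4}).$$

*(ii) If $m/q$ is a fixed irreducible fraction and $\sqrt k\,|q\beta-m|\to t\in[0,\infty)$, then*
$$\frac{\Delta_k}{\delta\sqrt k}\longrightarrow\frac{\Lambda(t)}q .$$

As a function of $\beta$, the normalised bias thus has a peak of height $\Lambda^*/q$ on each side of every fraction $m/q$, and tends to zero at the fraction itself. The worst ratios lie at a distance of order $k^{-1/2}$ from the integers.

We next take $\beta$ at random, as is natural after deflation. The expectations defining $\Delta_k$ remain over the sample only.

**Theorem 4.2 (Typical Ratios)**
*Assume Condition 2. Let $\beta=\beta_k\ge1$ be random, and suppose that its fractional part has a density bounded uniformly in $k$.*

*(i) As $k\to\infty$,*
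$$\frac{\Delta_k}{\delta\log k\,\log\log k}\xrightarrow{P}\frac{6\kappa}{\pi^2}\,f(0).$$

*(ii) If $f(x)\le C\min(x^\epsilon,x^{-\epsilon})$ for some $\epsilon>0$, then $\Delta_k/\delta$ is bounded in probability.*

Part (ii) shows that the logarithms are a boundary effect. For a fixed ratio there is the following dichotomy.

**Theorem 4.3 (Fixed Ratios)**
*Assume Condition 2 and $f(0)>0$. Fix $\beta\ge1$ and take $\delta=1/(k\beta)$. As $k\to\infty$, $\Delta_k/\delta$ stays bounded if $\beta$ is rational, and tends to infinity if $\beta$ is irrational.*

These results tell us how precisely the data must be recorded.

**Corollary 4.1 (Required Precision)**
*Assume Condition 2. Let $k_n\asymp n^{2/5}$ be integers and let $\delta_n\le1/(2k_n)$. In (i) and (ii), suppose that $\hat f_k$ has risk $O(n^{-2/5})$ uniformly over $k_n\le k\le2k_n$.*

*(i) For $\delta=\delta_n$, the largest risk of $\tilde f_k$ over the integers $k\in[k_n,2k_n]$ is $O(n^{-2/5})$ if and only if $\delta_n=O(n^{-3/5})$.*

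*(ii) Let $f(0)>0$ and $\delta=\delta_n/U$, where $U$ is uniform on $[1,2]$ and independent of the sample. The risk of $\tilde f_{k_n}$ given $U$ is $O_P(n^{-2/5})$ if and only if $\delta_n\log n\log\log n=O(n^{-2/5})$.*

*(iii) If $\hat f_b$ with $b=1/k_n$ has risk $O(n^{-2/5})$, then so has $\tilde f_b$, for every $\delta\le b$.*

The risk assumption on $\hat f_k$ is the usual rate for smooth densities. For instance, if $f(x)=e^{-x}$, then $\mathbb E\hat f_k$ is the exponential density with rate $k(1-e^{-1/k})$. The variance of $\hat f_k(x)$ is at most $Cn^{-1}(k/x)^{1/2}\mathbb E\hat f_k(x)$, and the assumption follows.

When $\delta_n\asymp n^{-2/5}$, the proof of (i) shows that the largest risk has exact order $n^{-1/5}$. Rounding can therefore reverse the ranking of the two estimators by a power of $n$.

## 5 Rounding when the density is unbounded at $x=0$

Let $0<\alpha<1$. We say that $f$ has a *regular pole of index $\alpha$* if it is continuously differentiable on $(0,+\infty)$ and
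$$x^{1-\alpha}f(x)\to c_0>0\quad(x\to0),\qquad|f'(x)|\le Cx^{\alpha-2}\quad(x>0).$$
Gamma densities with shape $\alpha$ are examples.

Even with exact data, the $L_1$ bias of $\hat f_k$ is then at least of order $k^{-\alpha}$. Indeed $\mathbb E\hat f_k\le Ck^{1-\alpha}$, and $f$ exceeds twice this bound on an interval of length proportional to $1/k$. It is natural to compare $\Delta_k$ with $k^{-\alpha}$. Define
$$B_\alpha(\beta)=\sum_{i:\,\eta_i>0}\frac{q_{i+1}^{\,2\alpha-1}}{q_i}.$$

**Theorem 5.1** *Let $f$ have a regular pole of index $\alpha$.*

*(i) If $\alpha\le1/2$, then $\Delta_k\le C\delta k^{1-\alpha}\le Ck^{-\alpha}$ for all $k\ge1$ and all $\delta\le1/k$.*

*(ii) Fix $\beta\ge1$ and take $\delta=1/(k\beta)$. Then $k^\alpha\Delta_k$ stays bounded if $B_\alpha(\beta)<\infty$, and tends to infinity otherwise.*

*(iii) If $\alpha>1/2$, the set of $\beta$ with $B_\alpha(\beta)=\infty$ has Hausdorff dimension $2-1/\alpha$.*

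A strong pole thus hides every resonance. Among the test densities of Bouezmarni and Scaillet (2003), the chi-square density with one degree of freedom is the limiting case $\alpha=1/2$. The gamma density with shape $0.7$ has an exceptional set of dimension $4/7$. Theorem 4.3 is the case $\alpha=1$ of the same criterion, since $B_1(\beta)$ is finite exactly when $\beta$ is rational.

## 6 Concluding remarks

We have computed the $L_1$ effect of rounding on the Poisson smoothed histogram, and shown that the gamma kernel estimator is free of the resonances which produce it. The constant in Theorem 4.2 is small, since bounding $\rho$ by an $L_2$ norm gives $\kappa\le\sqrt2/12$. The practical concern is therefore a ratio close to, but different from, a simple fraction. If a single recording unit is known, one can make $\beta$ an integer. If several years with different deflators are to be smoothed with a common parameter, this may be impossible, and the gamma kernel is the safer choice.

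We have not treated bins narrower than the recording unit, heaping on several grids, or the other lattice families of Gawronski and Stadtmüller. When $f$ is bounded and $\beta$ is an irrational with bounded partial quotients, Theorem 3.2 gives only the upper bound $O(\delta\log k)$, because its main term is then no larger in order than its remainder.

## A Appendix

### A.1 Preliminary lemmas

In A.1 and A.2 all constants are absolute. Write $e(y)=e^{2\pi\mathrm iy}$ and $\psi(y)=1/2-\{y\}$, and set $p_j=0$ for $j<0$. For a bounded sequence $c=(c_j)_{j\ge0}$ put
$$Dc(\lambda)=\sum_jc_j\,p_j'(\lambda)=\sum_j(c_{j+1}-c_j)\,p_j(\lambda).$$
Let $\Psi=Dc$ for $c_j=\psi(j\beta)$, so that $|\Psi|\le1$. Define
$$J(L)=\int_0^L|\Psi(\lambda)|\,d\lambda,\qquad R(s)=\int_0^s\rho,\qquad S(L)=\sum_iA_iR(L\eta_i^2),\qquad A_i=\frac1{q_i\eta_i}.$$
With $\ell_i=\log(a_{i+1}+2)>1$, the bounds (1) and (2) give
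$$a_{i+1}\le A_i\le e^{\ell_i},\qquad A_iR(L\eta_i^2)\le\frac{2L}{q_i^2},\qquad S'(\lambda)\le C\min(1,\lambda^{-1/2}). \tag{3}$$
Note that $M_k=\int_1^\infty f(\lambda/k)\,dS(\lambda)$.

We use Theorem 18 of Vaaler (1985). For each integer $H\ge1$ there is a polynomial $T_H(y)=\sum_{0<|l|<H}t_l\,e(ly)$ with $|t_l|\le1/(2\pi|l|)$ and
$$|\psi(y)-T_H(y)|\le\frac12\Big(\frac{\sin\pi Hy}{H\sin\pi y}\Big)^2\le\frac12\min\Big(1,\frac1{4H^2\langle y\rangle^2}\Big). \tag{4}$$
In particular, the sum of $|\psi-T_H|$ over points that are $c/H$-separated modulo $1$ is bounded in terms of $c$ alone.

**Lemma A.1** *(i) For $t\ge1$, $u\ge0$, $0\le r\le3$ and $z=(u-t)/\sqrt t$,*
$$|\partial_t^rK(u,t)|\le Ct^{-(r+1)/2}e^{-|z|/4}.$$

*(ii) For $\lambda\ge1$, $j\in\mathbb Z$, $|t-j|\le1$ and $z=(t-\lambda)/\sqrt\lambda$,*
$$|p_j(\lambda)-\varphi_\lambda(t-\lambda)|\le C\lambda^{-1}e^{-|z|/8}.$$

**Proof.** (i) Stirling's formula gives $K\le C(1+u)^{-1/2}e^{-I}$, where
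$$I=u\log\frac ut-u+t\ge\frac{(u-t)^2}{2\max(u,t)}\ge\frac{z^2}{2(1+|z|)}\ge\frac{|z|-1}2 .$$
Separating $u\ge t/2$ from $u<t/2$ shows that $(1+u)^{-1/2}\le Ct^{-1/2}(1+|z|)$. The first three $t$-derivatives of $\log K$ are $z/\sqrt t$, $-u/t^2$ and $2u/t^3$. The $r$-th is at most $Ct^{-r/2}(1+|z|)$ in absolute value, and (i) follows.

(ii) Take first $t=j$. If $|z|\le\lambda^{1/6}/2$, Stirling's formula gives
$$p_j(\lambda)=\varphi_\lambda(j-\lambda)\big(1+O((1+|z|^3)/\sqrt\lambda)\big).$$
Otherwise both terms are at most $Ce^{-|z|/4}\le C\lambda^{-1}e^{-|z|/8}$. Moving $t$ by at most $1$ changes $\varphi_\lambda(t-\lambda)$ by at most $C\lambda^{-1}e^{-|z|/8}$. ■

We shall also use the elementary bound, valid for any $t_0$ and any $\eta>0$,
$$\sum_{t\in t_0+\mathbb Z/\eta}e^{-|t-\lambda|/(8\sqrt\lambda)}\le C(1+\eta\sqrt\lambda). \tag{5}$$

The next lemma isolates the ripple of one convergent.

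**Lemma A.2** *Fix an index $i$. Write $q=q_i$, $\xi=q\beta-m_i$, $\eta=|\xi|$ and $\sigma=\operatorname{sign}\xi$. For $\lambda\ge1$,*
$$\Psi(\lambda)=\sigma\frac\eta q\big(\Theta(\lambda\eta^2,\lambda\eta)-1\big)+O\Big(\frac1\lambda+\frac\eta{\sqrt\lambda}+W_i(\lambda)\Big),$$
*where the first term is zero if $\eta=0$, and*
$$W_i(\lambda)=\sum_{1\le l<q}\frac{\langle l\beta\rangle}l\,e^{-8\lambda\langle l\beta\rangle^2}.$$

**Proof.** Let $c_j=\psi(j\beta)$, and let $B$ be the moving average $(Bc)_j=q^{-1}\sum_{r=0}^{q-1}c_{j+r}$. We treat $DBc$ and $D(c-Bc)$ separately. If $\eta=0$, then $Bc$ is constant and only Step 3 is needed.

*Step 1: a single sawtooth.* Let $d_j=\psi(j\xi)$. Then $\sigma(d_{j+1}-d_j)+\eta$ counts the points of $\mathbb Z/\eta$ in $(j,j+1]$ if $\xi>0$, and in $[j,j+1)$ if $\xi<0$. Hence
$$\sigma Dd(\lambda)=\sum_{\nu\in\mathbb Z}p_{j(\nu)}(\lambda)-\eta,\qquad|j(\nu)-\nu/\eta|\le1 .$$
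Moreover $\sum_\nu\varphi_\lambda(\nu/\eta-\lambda)=\eta\,\Theta(\lambda\eta^2,\lambda\eta)$. Lemma A.1(ii) and (5) give
$$Dd(\lambda)=\sigma\eta\big(\Theta(\lambda\eta^2,\lambda\eta)-1\big)+O(\lambda^{-1}+\eta\lambda^{-1/2}).$$

*Step 2: the moving average.* Put $y_r=j\beta+rm_i/q$ for $0\le r<q$. Since $m_i$ and $q$ are coprime, the identity $\sum_r\psi(y+r/q)=\psi(qy)$ gives $\sum_r\psi(y_r)=d_j$.

Now $c_{j+r}=\psi(y_r+r\xi/q)$. This differs from $\psi(y_r)$ by at most $\eta$, unless $\langle y_r\rangle\le\eta$. As $\eta\le1/q$, the exception occurs for at most three values of $r$. It occurs only if $\langle j\eta\rangle\le q\eta$, that is, only if $j$ belongs to the set $E$ of integers within distance $q$ of $\mathbb Z/\eta$. Therefore
$$q(Bc)_j=d_j+\varepsilon_j,\qquad|\varepsilon_j|\le q\eta+3\cdot\mathbb 1_E(j).$$
The points of $E$ lie within distance $1$ of $2q+1$ translates of $\mathbb Z/\eta$. By Lemma A.1(i) and (5),
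$$|D\varepsilon(\lambda)|\le Cq\eta\lambda^{-1/2}+Cq\lambda^{-1}(1+\eta\sqrt\lambda).$$
After division by $q$, Steps 1 and 2 show that $DBc$ equals the main term up to $O(\lambda^{-1}+\eta\lambda^{-1/2})$.

*Step 3: the complement.* It vanishes if $q=1$. Otherwise write $c_j=T_q(j\beta)+h_j$. We have
$$(Bh-h)_j=U_{j+1}-U_j,\qquad U_j=\frac1q\sum_{r=0}^{q-1}\sum_{s=0}^{r-1}h_{j+s}.$$
By (1), any $q$ consecutive multiples of $\beta$ are $1/(2q)$-separated modulo $1$. So (4) gives $|U_j|\le C$, and
$$|D(Bh-h)|=\Big|\sum_jU_j\,p_j''\Big|\le C/\lambda .$$
Finally, the identity minus $B$ multiplies the sequence $e(lj\beta)$ by a number of modulus at most $2$. The operator $D$ maps that sequence to
$$(e(l\beta)-1)\exp\big(\lambda(e(l\beta)-1)\big),$$
whose modulus is at most $2\pi\langle l\beta\rangle e^{-8\lambda\langle l\beta\rangle^2}$. The polynomial $T_q$ thus contributes at most $4W_i(\lambda)$. ■

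The earlier ripples, collected in $W_i$, have died out once $\lambda$ exceeds $Q_i$, where
$$Q_0=1,\qquad Q_i=\max_{r<i}\frac{\ell_r}{\eta_r^2}\quad(i\ge1).$$
This sequence is nondecreasing, and $Q_i\ge q_i^2$.

**Lemma A.3** *(i) If $Q_i\le\lambda_0\le\lambda_1$, then*
$$J(\lambda_1)-J(\lambda_0)=A_i\big[R(\lambda_1\eta_i^2)-R(\lambda_0\eta_i^2)\big]+O\Big(1+\log\frac{\lambda_1}{\lambda_0}+\eta_i\sqrt{\lambda_1}\Big),$$
*where the first term is zero if $\eta_i=0$.*

*(ii) For all $\beta$ and all $L\ge0$,*
$$|J(L)-S(L)|\le C\log(2+L).$$

**Proof.** (i) We integrate Lemma A.2, and first show that $\int_{Q_i}^\infty W_i\le C$. Fix $r<i$ and consider $q_r\le l<q_{r+1}$. By (1), $l\langle l\beta\rangle\ge q_r\eta_r\ge e^{-\ell_r}$. These points $l\beta$ are $\eta_r$-separated modulo $1$. So each interval $[\nu\eta_r,(\nu+1)\eta_r)$ contains $\langle l\beta\rangle$ for at most two such $l$, and for none when $\nu=0$. Since $Q_i\eta_r^2\ge\ell_r>1$, these $l$ contribute at most
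$$\sum_l\frac{e^{-8Q_i\langle l\beta\rangle^2}}{8l\langle l\beta\rangle}\le e^{\ell_r}\sum_{\nu\ge1}e^{-8\nu^2Q_i\eta_r^2}\le Ce^{-7Q_i\eta_r^2}.$$
Also $Q_i\eta_r^2\ge(\eta_r/\eta_{i-1})^2$, which grows geometrically as $r$ decreases. The sum over $r<i$ is therefore bounded.

For $\eta=\eta_i>0$, it remains to compare
$$\frac1{q_i}\int_{\lambda_0\eta}^{\lambda_1\eta}|\Theta(\eta y,y)-1|\,dy\qquad\text{with}\qquad\frac1{q_i}\int_{\lambda_0\eta}^{\lambda_1\eta}\rho(\eta y)\,dy,$$
the latter being the stated main term. Take an interval $[y_0,y_0+1]$ with $y_0\ge1/2$. By the last bound in (2), the integral of either integrand over it is within $\log(1+1/y_0)$ of $\rho(\eta y_0)$. Over consecutive unit intervals these errors total at most $2\log(\lambda_1/\lambda_0)$, and a final incomplete interval contributes $O(1)$. The range $0<y\le1/2$ also contributes $O(1)$, because there $\Theta(\eta y,y)\le\varphi_{\eta y}(y)+C$, and $\int_0^\infty\varphi_{\eta y}(y)\,dy=1$.

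(ii) For $L\le1$ both $J$ and $S$ are bounded. Let $L>1$, and let $N$ be the last index with $q_N\le\sqrt L$. Since $a_1\cdots a_N\le q_N$ and the $q_i$ grow geometrically,
$$N+1+\sum_{i<N}\ell_i\le C\log(2+L). \tag{6}$$
Put $L_i=\min(Q_i,L)$ for $i\le N$, and $L_{N+1}=L$. We apply (i) to each nondegenerate interval $[L_i,L_{i+1}]$.

If $i<N$, nondegeneracy forces $Q_{i+1}=\ell_i/\eta_i^2$, so $\eta_i\sqrt{L_{i+1}}\le\ell_i$. If $i=N$, then $\eta_N\sqrt L\le1$. The logarithms telescope, and (6) gives
$$J(L)=\sum_{i\le N}A_i\big[R(L_{i+1}\eta_i^2)-R(L_i\eta_i^2)\big]+O(\log(2+L)).$$
Three groups of terms separate this sum from $S(L)$.

First, the terms of $S(L)$ with $i>N$ total at most $2L\sum_{i>N}q_i^{-2}\le C$, by (3).

Second, $A_i[R(L\eta_i^2)-R(L_{i+1}\eta_i^2)]$ vanishes unless $L_{i+1}=Q_{i+1}\ge\ell_i/\eta_i^2$. In that case it is at most $e^{\ell_i}\int_{\ell_i}^\infty\rho\le C$.

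Third, $A_iR(L_i\eta_i^2)\le2Q_i/q_i^2$, and $Q_i\le4\sum_{r<i}\ell_rq_{r+1}^2$ for $i\ge1$. These terms total at most
$$2+8\sum_{r<N}\ell_r\sum_{r<i\le N}\frac{q_{r+1}^2}{q_i^2}\le2+C\sum_{r<N}\ell_r .$$
By (6), each group is $O(\log(2+L))$. ■

### A.2 Proofs of the results of Section 3

We rescale so that $b=1$, or $k=1$. This leaves $L_1$ distances unchanged. The density becomes $g(t)=bf(bt)$, or $g(t)=f(t/k)/k$, and the recording unit becomes $\theta=\delta/b$, or $\theta=k\delta$. In both cases $\theta\le1$.

**Proof of Proposition 3.1**

The difference $\tilde f-\hat f$ is the average of $n$ independent copies of a random function $h$. We claim that, for every value of the observation,
$$\int_0^\infty(1+u)^{3/2}h(u)^2\,du\le C. \tag{7}$$

For the smoothed histogram, rounding moves an observation by at most one bin. So $h=0$ or $h=\pm p_j'$ for some $j\ge1$. On $[0,1]$ we have $|h|\le1$. On $[1,\infty)$, Lemma A.1(i) bounds the integrand by $Cu^{-1/2}e^{-|z|/2}$, where $z=(j-u)/\sqrt u$. Since $|dz/du|\ge1/(2\sqrt u)$, (7) follows.

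For the gamma kernel, $h=K(\cdot,Y)-K(\cdot,X)$. If $X<3/2$, then $|h(u)|\le2^u/\Gamma(u+1)$. Otherwise
$$h(u)^2\le\int_{X-1/2}^{X+1/2}(\partial_tK(u,t))^2\,dt,$$
and (7) follows from Lemma A.1(i) and the bound $1+u\le2t(1+|z|)$.

By (7) and the Cauchy–Schwarz inequality with weight $(1+u)^{-3/2}$,
$$\mathbb E\big\|(\tilde f-\hat f)-\mathbb E(\tilde f-\hat f)\big\|_1\le n^{-1/2}\int_0^\infty(\mathbb Eh(u)^2)^{1/2}\,du\le Cn^{-1/2}.$$
Both statements now follow from the triangle inequality. ■

**Proof of Theorem 3.1**

Regard $\mathbf K(t)=K(\cdot,t)$ as an element of $L_1$. Lemma A.1(i) gives $\|\mathbf K^{(r)}(t)\|_1\le Ct^{-r/2}$ for $t\ge1$ and $r\le3$. Since $K(u,\cdot)$ is unimodal,
$$\int_0^2\|\mathbf K'(t)\|_1\,dt\le2\int_0^\infty\frac{2^u}{\Gamma(u+1)}\,du<\infty .$$
Let $[t]$ be the multiple of $\theta$ nearest to $t$, and put
$$\mathbf E(a)=\int_0^a\big(\mathbf K([t])-\mathbf K(t)\big)\,dt .$$
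Split $[0,a]$ into the cells on which $[t]$ is constant. The cells meeting $[0,1]$, and the last incomplete cell, contribute $O(\theta)$ in norm. On any other cell $I$, Taylor's formula gives the contribution
$$-\frac{\theta^2}{24}\int_I\mathbf K''+O\Big(\theta^3\int_I\|\mathbf K'''\|_1\Big).$$
The first terms telescope, and $\|\mathbf K'''\|_1$ is integrable on $[1,\infty)$. Thus $\|\mathbf E(a)\|_1\le C\theta$ for all $a$. Since $g$ vanishes at infinity, integration by parts yields
$$\Delta_b=\Big\|\int\mathbf E\,dg\Big\|_1\le C\theta\,\mathrm{TV}(g)=C\delta\,\mathrm{TV}(f).\qquad■$$

**Proof of Theorem 3.2**

Let $f_*(x)=f(\max(x,1/(2k)))$ and $g_*(t)=f_*(t/k)/k$. Put $v=\mathrm{TV}(g_*)$, so that $g_*\le v$.

In the rescaled units, for $j\ge1$, we have $Y\le j$ exactly when $X<\theta(\lfloor j\beta\rfloor+1/2)=j+\theta\psi(j\beta)$. Hence $\Delta_k=\|D\zeta\|_1$, where
$$\zeta_0=0,\qquad\zeta_j=\int_j^{j+\theta\psi(j\beta)}g(t)\,dt\quad(j\ge1).$$
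Write $\zeta_j=\theta\psi(j\beta)g_*(j)+r_j$. Then $|r_0|\le\theta v/2$, and $|r_j|\le\frac\theta2|dg_*|((j-\frac12,j+\frac12])$ for $j\ge1$. Since $\|p_j'\|_1\le2$, we get $\|Dr\|_1\le2\theta v$.

Next we replace $g_*(j)$ by $g_*(\lambda)$. The function $p_j$ increases on $[0,j]$ and decreases afterwards. So for every $u>0$,
$$\int_0^u\sum_{j\ge u}|p_j'(\lambda)|\,d\lambda+\int_u^\infty\sum_{j<u}|p_j'(\lambda)|\,d\lambda=\sum_jp_j(u)=1 .$$
Integrating this identity against $|dg_*|(u)$ gives
$$\int_0^\infty\sum_j|g_*(j)-g_*(\lambda)|\,|p_j'(\lambda)|\,d\lambda\le v .$$
As $|\psi|\le1/2$, we obtain $\|D\zeta-\theta g_*\Psi\|_1\le\frac52\theta v$. In the original units,
$$\Big|\frac{\Delta_k}\delta-\int_0^\infty f_*(\lambda/k)\,dJ(\lambda)\Big|\le\frac52\,\mathrm{TV}(f_*). \tag{8}$$

Integration by parts and Lemma A.3(ii) give
$$\Big|\int_0^\infty f_*(\lambda/k)\,d(J-S)(\lambda)\Big|=\Big|\int(J-S)(kx)\,df_*(x)\Big|\le CV_k(f).$$
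The boundary term vanishes, because $f(x)\log(2+kx)\le\int_{t>x}\log(2+kt)|df|(t)\to0$ as $x\to\infty$. Finally, $\int_0^1f_*(\lambda/k)\,dS(\lambda)\le C\,\mathrm{TV}(f_*)$ by (3), and $\mathrm{TV}(f_*)\le CV_k(f)$. ■

### A.3 Proofs of the results of Section 4

Under Condition 2, extending the integrals in $M_k$ down to $0$ changes $M_k$ by $O(1)$. Theorem 3.2 therefore gives, uniformly in $\beta$,
$$\frac{\Delta_k}{\delta\sqrt k}=\sum_i\frac{\Lambda(\sqrt k\,\eta_i)}{q_i}+O\Big(\frac{\log k}{\sqrt k}\Big). \tag{9}$$

**Proof of Theorem 4.1**

(i) Let $i$ be the first index with $\eta_i\le k^{-1/4}$. Since $\Lambda(t)\le C/t$ and $\sum_r1/q_r\le C$, the earlier terms of (9) total $O(k^{-1/4})$. The later terms total at most $C/q_{i+1}\le2C\eta_i=O(k^{-1/4})$. The $i$-th term is at most $\Lambda^*$. Conversely, let $t^*$ maximise $\Lambda$. For large $k$ and $\beta=1+t^*/\sqrt k$, the term of index $0$ equals $\Lambda^*$.

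(ii) For large $k$ we have $|\beta-m/q|<1/(2q^2)$. By Legendre's criterion, $m/q$ is then a convergent of $\beta$, say of index $i$. Its term in (9) tends to $\Lambda(t)/q$. The earlier indices have $\eta_r\ge1/(2q)$ and contribute $O(q/\sqrt k)$. The later ones contribute $O(\eta_i)=O(k^{-1/2})$. ■

**Proof of Theorem 4.2**

The functions $S$ and $\Psi$ depend only on the fractional part of $\beta$. By the bound on its density, we may assume that it is uniform.

(i) We use two classical theorems, of Lévy (1936) and Khinchin (1935) respectively:
$$\frac{\log q_N}N\to\frac{\pi^2}{12\log2}\quad\text{almost everywhere},\qquad\frac{a_1+\dots+a_N}{N\log N}\to\frac1{\log2}\quad\text{in measure}.$$
Let $0<\epsilon<1/2$. By (1) and (3),
$$R(L^{2\epsilon}/4)\sum_{q_{i+1}\le L^{1/2-\epsilon}}a_{i+1}\le S(L)\le\kappa\sum_{q_i\le\sqrt L}(a_{i+1}+2)+C .$$
For fixed $t>0$, the number of indices with $q_i\le L^t$ is almost surely asymptotic to $12t\log2\,\log L/\pi^2$. Apply Khinchin's theorem at deterministic indices just below and just above this number, and then let $\epsilon\to0$. This gives
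$$\frac{S(L)}{\log L\,\log\log L}\xrightarrow{P}\frac{6\kappa}{\pi^2}. \tag{10}$$

Now split $M_k=\int_1^\infty f(\lambda/k)\,dS(\lambda)$ at $k^{1-\epsilon}$, $k^{1+\epsilon}$ and $k^2$, and divide by $\log k\log\log k$.

- On the first range $f(\lambda/k)\to f(0)$ uniformly. By (10) this part tends in probability to $(1-\epsilon)6\kappa f(0)/\pi^2$.
- By (10), the second part is at most $12\epsilon\kappa\sup f/\pi^2+o_P(1)$.
- On the third range $f(\lambda/k)\to0$ uniformly, so this part is $o_P(1)$.
- By (3), the last integral is at most $Ck^{-1}\int f(\lambda/k)\,d\lambda=C$ before division.

Let $\epsilon\to0$. The remainder in Theorem 3.2 is $O(\delta\log k)$, and is negligible.

(ii) Let $L\ge1$. Apply Lemma A.2 on $[L,2L]$, with $i$ the last index such that $q_i\le\sqrt L$. Then $\langle q_i\beta\rangle\le\eta_i\le L^{-1/2}$. By (2), the main term and the first two error terms are $O(1/(q_i\sqrt L))$. Consequently
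$$Z_L:=L\sup_{[L,2L]}|\Psi|\le C\sum_{1\le l\le\sqrt L}\frac{\sqrt L}l\,e^{-2L\langle l\beta\rangle^2},$$
where the term $l=q_i$ covers the terms just mentioned. Each $l\beta$ is uniform modulo $1$. Taking square roots term by term and averaging over $\beta$, we find
$$\mathbb EZ_L^{1/2}\le C\sum_{l\le\sqrt L}L^{1/4}l^{-1/2}L^{-1/2}\le C .$$
Summing over $L=2^r$ gives
$$\mathbb E\Big(\int_1^\infty f(\lambda/k)\,dJ(\lambda)\Big)^{1/2}\le C\sum_{r\ge0}\ \sup_{2^r\le kx\le2^{r+1}}f(x)^{1/2}\le C .$$
The claim follows from (8). ■

**Proof of Theorem 4.3**

By (8) and Fatou's lemma, it suffices to prove that $J(\infty)<\infty$ exactly when $\beta$ is rational.

*Rational $\beta$.* If $\beta$ has denominator $q$, then $\psi(j\beta)$ is a linear combination of the sequences $e(lj/q)$. Hence $\Psi$ decays exponentially.

*Unbounded partial quotients.* Take $i$ such that $a_{i+1}$ is large and exceeds $a_1,\dots,a_i$. Then $q_i^2\le Q_i\le4\ell_iq_i^2\le\eta_i^{-2}$. Lemma A.3(i) on $[Q_i,\eta_i^{-2}]$, together with (3), gives
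$$J(\infty)\ge a_{i+1}R(1)-C\ell_i .$$
The right side is unbounded.

*Irrational $\beta$ with bounded partial quotients.* Here $\langle l\beta\rangle\ge c/l$ for some $c>0$ and all $l\ge1$. Constants in this case may depend on $c$. Suppose that $\Psi$ is integrable. For $\operatorname{Re}w>0$ and $z=1/(1+w)$,
$$\int_0^\infty e^{-w\lambda}\Psi(\lambda)\,d\lambda=(1-z)G(z)-\frac12,\qquad G(z)=\sum_{j\ge0}\psi(j\beta)z^j .$$
The left side has a limit as $w\to0$ in this half-plane. For real $w$, equidistribution of $j\beta$ gives $(1-z)G(z)\to0$. So the same holds throughout the half-plane.

Take $q=q_i\to\infty$, $\eta=\eta_i\asymp1/q$, $\tau=1-20\eta^2$ and $z=\tau e(-q\beta)$. Since $\cos2\pi\eta>\tau$, this point has $\operatorname{Re}w>0$. Also $z\to1$ and $|1-z|\asymp1/q$.

Put $H=q^2$. Any $H$ consecutive multiples of $\beta$ are $c/H$-separated, and $\tau^H$ is bounded away from $1$. Summing (4) over blocks of length $H$, we obtain
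$$G(z)=\sum_{0<|l|<H}\frac{t_l}{1-\tau e((l-q)\beta)}+O(1).$$
By (4), $t_q=1/(2\pi\mathrm iq)+O(1/H)$. The term $l=q$ therefore has modulus of exact order $q$.

Every other term is $O\big(1/(|l|\langle(l-q)\beta\rangle)\big)$. If $|l|\le cq/2$, then $\langle(l-q)\beta\rangle\ge\langle l\beta\rangle/2$. If $|l|>cq/2$, then $|l-q|\le C|l|$. These terms thus total at most
$$C\sum_{1\le l\le2H}\frac1{l\langle l\beta\rangle}=O(\log^2q),$$
because, by separation, the block $2^s\le l<2^{s+1}$ contributes $O(s+1)$. Hence $|(1-z)G(z)|$ stays away from zero, a contradiction. ■

**Proof of Corollary 4.1**

By Proposition 3.1, the risk on rounded data differs from the rounding bias by $O(n^{-2/5})$. Part (iii) then follows from Theorem 3.1. In part (ii), $\beta$ is uniform on an interval of length at least $2$, so Theorem 4.2(i) applies.

Sufficiency in (i) follows from Theorem 4.1(i). For necessity, suppose that $\delta_nk_n^{3/2}\to\infty$ along a subsequence. As $k$ runs from $k_n$ to $2k_n$, the ratio $1/(k\delta_n)$ crosses an interval of length at least $1$. Its steps are at most $1/(k_n^2\delta_n)=o(k_n^{-1/2})$. So for large $n$ some $k$ has $\sqrt k\,\eta_0\in[1/2,2]$. The term of index $0$ in (9) then gives $\Delta_k\ge c\,\delta_n\sqrt{k_n}$ for some $c>0$, and this is not $O(1/k_n)$. ■

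### A.4 Proof of the result of Section 5

**Proof of Theorem 5.1**

The bound on $f'$ gives $f(x)\le Cx^{\alpha-1}$ and $V_k(f)\le Ck^{1-\alpha}$. By Theorem 3.2, uniformly in $\beta$,
$$\frac{\Delta_k}{\delta k^{1-\alpha}}=\int_1^\infty k^{\alpha-1}f(\lambda/k)\,dS(\lambda)+O(1).$$
The integrand is at most $C\lambda^{\alpha-1}$ and converges to $c_0\lambda^{\alpha-1}$. By (3), $\int_0^1\lambda^{\alpha-1}dS(\lambda)\le C$. By (1),
$$\int_0^\infty\lambda^{\alpha-1}\,dS(\lambda)=\Big(\int_0^\infty s^{\alpha-1}\rho(s)\,ds\Big)\sum_{i:\,\eta_i>0}\frac{\eta_i^{1-2\alpha}}{q_i}\asymp B_\alpha(\beta).$$
Thus $\Delta_k\le C\delta k^{1-\alpha}(1+B_\alpha(\beta))$. If $\beta$ is fixed and $B_\alpha(\beta)=\infty$, Fatou's lemma gives $k^\alpha\Delta_k\to\infty$. This proves (ii). For $\alpha\le1/2$ we have $B_\alpha\le\sum_i1/q_i\le C$, which proves (i).

For (iii), put $w=1/(2\alpha-1)>1$. The series diverges if $q_{i+1}\ge q_i^w$ infinitely often. It converges if $q_{i+1}\le q_i^{w'}$ eventually, for some $w'<w$.

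By the theorem of Jarník (1929) and Besicovitch (1934), for $u>1$ the set of $\beta$ with $|\beta-m/q|<q^{-1-u}$ for infinitely many fractions $m/q$ has Hausdorff dimension $2/(1+u)$. By (1) and Legendre's criterion, the divergence set contains this set when $u>w$, and is contained in it when $1<u<w$. Its dimension is therefore $2/(1+w)=2-1/\alpha$. ■

## References

Besicovitch, A. S. (1934). *Sets of fractional dimensions (IV): on rational approximation to real numbers.* J. London Math. Soc., **9**, 126–131.

Bouezmarni, T. and Scaillet, O. (2003). *Consistency of asymmetric kernel density estimators and smoothed histograms with application to income data.* Discussion paper, Institut de Statistique, Université Catholique de Louvain.

Bouezmarni, T. and Scaillet, O. (2005). *Consistency of asymmetric kernel density estimators and smoothed histograms with application to income data.* Econometric Theory, **21**, 390–412.

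Chen, S. X. (2000). *Probability density function estimation using gamma kernels.* Ann. Inst. Statist. Math., **52**, 471–480.

Gawronski, W. and Stadtmüller, U. (1980). *On density estimation by means of Poisson's distribution.* Scand. J. Statist., **7**, 90–94.

Gawronski, W. and Stadtmüller, U. (1981). *Smoothing histograms by means of lattice and continuous distributions.* Metrika, **28**, 155–164.

Groß, M. and Rendtel, U. (2016). *Kernel density estimation for heaped data.* J. Survey Statist. Methodol., **4**, 339–361.

Hall, P. (1982). *The influence of rounding errors on some nonparametric estimators of a density and its derivatives.* SIAM J. Appl. Math., **42**, 390–399.

Hall, P. and Wand, M. P. (1996). *On the accuracy of binned kernel density estimators.* J. Multivariate Anal., **56**, 165–184.

Hardy, G. H. and Littlewood, J. E. (1922). *Some problems of Diophantine approximation: the lattice-points of a right-angled triangle.* Proc. London Math. Soc., **20**, 15–36.

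Hecke, E. (1922). *Über analytische Funktionen und die Verteilung von Zahlen mod. eins.* Abh. Math. Sem. Univ. Hamburg, **1**, 54–76.

Janson, S. (2006). *Rounding of continuous random variables and oscillatory asymptotics.* Ann. Probab., **34**, 1807–1826.

Janson, S. (2025). *Rounding of discrete variables.* arXiv:2504.06601.

Jarník, V. (1929). *Diophantische Approximationen und Hausdorffsches Mass.* Mat. Sbornik, **36**, 371–382.

Kesten, H. (1964). *The discrepancy of random sequences $\{kx\}$.* Acta Arith., **10**, 183–213.

Khinchin, A. (1935). *Metrische Kettenbruchprobleme.* Compositio Math., **1**, 361–382.

Khinchin, A. (1964). *Continued Fractions.* University of Chicago Press, Chicago.

Lévy, P. (1936). *Sur le développement en fraction continue d'un nombre choisi au hasard.* Compositio Math., **3**, 286–303.

Ostrowski, A. (1922). *Bemerkungen zur Theorie der Diophantischen Approximationen.* Abh. Math. Sem. Univ. Hamburg, **1**, 77–98.

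Ouimet, F. (2026). *Minimax properties of gamma kernel density estimators under $L^p$ loss and $\beta$-Hölder smoothness of the target.* arXiv:2602.10103.

Scott, D. W. and Sheather, S. J. (1985). *Kernel density estimation with binned data.* Comm. Statist. Theory Methods, **14**, 1353–1359.

Vaaler, J. D. (1985). *Some extremal functions in Fourier analysis.* Bull. Amer. Math. Soc., **12**, 183–216.
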